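# Iterated Regret Minimization: How Many Rounds Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Halpern and Pass proved that, in a finite strategic game, iterated regret minimization reaches a nonempty fixed point after at most countably many rounds. They conjectured that $\max_i |A_i|$ rounds suffice, with pure and with mixed strategies, where $A_i$ is player $i$'s action set. We show that the conjecture is true for mixed strategies and false for pure strategies.

With mixed strategies, deletion ends after at most $\max_i|A_i|-1$ rounds, and no player has any regret relative to the strategies that remain. For two players we find the exact worst case. In $m\times m'$ games with $2\le m\le m'$ it is $m-1$ rounds, except that it is $m-2$ when $m=m'\ge4$. With pure strategies, the worst case is exactly $\sum_i(|A_i|-1)$ rounds whenever no term of this sum exceeds the total of the others by more than one.

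## 1 Introduction

A solution concept based on iterated deletion asks the players to carry out a chain of reasoning, so it matters how long that chain can be. We study this question for *iterated regret minimization*, introduced by Halpern and Pass (2008, 2012). In each round, every player keeps only those strategies whose worst-case regret is smallest, where regret is computed in the game left by the previous round. In the Traveler's Dilemma and several other well-known games, this gives predictions much closer to observed play than Nash equilibrium does.

The basic theorem of Halpern and Pass says that the strategies surviving all rounds form a nonempty fixed point of the deletion operator. With mixed strategies, the theorem leaves open whether that fixed point is reached in finitely many rounds. They conjectured that it is, and that with either kind of strategy the number of rounds is at most the size of the largest action set. As far as we know, both halves of the conjecture have remained open.

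To see what can happen with pure strategies, take the following game.

| | $b_1$ | $b_2$ | $b_3$ |
|---|---|---|---|
| $a_1$ | $(0,0)$ | $(0,-2)$ | $(-2,-2)$ |
| $a_2$ | $(0,0)$ | $(0,0)$ | $(-1,-1)$ |
| $a_3$ | $(-1,-2)$ | $(0,-1)$ | $(0,0)$ |

At the start the rows have regrets $2,1,1$ and the columns have regrets $2,2,2$, so only $a_1$ is deleted. The two remaining rows now tie, while the columns have regrets $2,1,1$, so only $b_1$ is deleted. In the third round the rows have regrets $1,0$ and the columns tie, so $a_2$ goes. In the fourth round $b_2$ goes. Thus a $3\times3$ game can need four rounds, and the conjecture fails. The reason is that a player can wait, with all of his actions tied at a positive regret, until someone else breaks the tie.

A player who can randomize cannot wait in this way. We show that his set of strategies loses a dimension in every round in which his minimum regret is positive. This proves the conjecture for mixed strategies, with a round to spare. We then go beyond the conjecture and compute the worst case exactly: for two-player games of every size with mixed strategies, and for a wide range of sizes in the remaining cases. When each of $n$ players has $m\ge4$ actions, the results are as follows.

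| | previous upper bound | conjectured bound | exact worst case |
|---|---|---|---|
| mixed, $n=2$ | countably many | $m$ | $m-2$ |
| mixed, $n\ge3$ | countably many | $m$ | $m-1$ |
| pure, $n\ge 2$ | $n(m-1)$, by counting | $m$ | $n(m-1)$ |

The two-player lower bound for mixed strategies takes the most work. The example of Halpern and Pass uses two actions per player for each round. We construct games that use only one, by having each player's deletions leave just the set of strategies that keeps the other player deleting slowly.

Section 2 fixes notation. Section 3 presents the results for strategic games, and Section 4 shows that finite termination does not extend to Bayesian games. Section 5 compares our results with earlier work, and Section 6 lists what remains open. The longer arguments are in the appendix.

## 2 Preliminaries

Let $G=([n],A,\vec u)$ be a strategic game with $n\ge2$ players, finite action sets $A_i$, and payoff functions $u_i$ on $A=A_1\times\cdots\times A_n$. We write $\Sigma_i=\Delta(A_i)$ for the mixed strategies of player $i$, $\Sigma$ for their product, and $U_i$ for expected payoff. Actions are identified with point masses.

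Let $N_i=|A_{-i}|$ be the number of action profiles of $i$'s opponents. We view $u_i$ as an $|A_i|\times N_i$ matrix and a profile $\tau\in\Sigma_{-i}$ as a probability vector in $\mathbb R^{A_{-i}}$. Then $U_i(\sigma,z)$ is defined for every $z\in\mathbb R^{A_{-i}}$, by linearity.

A *closed product set* is a set $\mathcal S=\mathcal S_1\times\cdots\times\mathcal S_n$ in which each $\mathcal S_i$ is a nonempty closed subset of $\Sigma_i$. For $\sigma\in\mathcal S_i$, define
$$
\mathit{regret}_i^{\mathcal S_i}(\sigma\mid\tau)=\max_{\sigma'\in\mathcal S_i}U_i(\sigma',\tau)-U_i(\sigma,\tau),
\qquad
\mathit{regret}_i^{\mathcal S}(\sigma)=\max_{\tau\in\mathcal S_{-i}}\mathit{regret}_i^{\mathcal S_i}(\sigma\mid\tau).
$$
Let $\mathcal{RM}_i(\mathcal S)$ be the set of minimizers of $\mathit{regret}_i^{\mathcal S}$ in $\mathcal S_i$, and let $\mathcal{RM}(\mathcal S)=\prod_i\mathcal{RM}_i(\mathcal S)$. By continuity and compactness, this is again a closed product set.

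As Halpern and Pass observe, a maximum of averages is at most the average of the maxima, so
$$
\mathit{regret}_i^{\mathcal S_i}(\sigma\mid\tau)\le\sum_{b\in A_{-i}}\tau(b)\,\mathit{regret}_i^{\mathcal S_i}(\sigma\mid b). \tag{1}
$$
In particular, if $\mathcal S_{-i}=\Sigma_{-i}$, then the worst case for $\sigma$ occurs at a pure profile.

Put $\mathcal S^0=\mathcal S$, $\mathcal S^k=\mathcal{RM}^k(\mathcal S)$, and $\mathcal{RM}^\infty(\mathcal S)=\bigcap_k\mathcal S^k$. The result we strengthen is the following.

**Theorem 2.1** (Halpern and Pass 2008, Theorem 3.3). *For every closed product set $\mathcal S$, the set $\mathcal{RM}^\infty(\mathcal S)$ is a nonempty product set and a fixed point of $\mathcal{RM}$.*

Player $i$ *deletes in round $k$* if $\mathcal S_i^k\ne\mathcal S_i^{k-1}$. The *length* of the process is the number of rounds in which some player deletes. Once a round passes with no deletion, so do all later rounds.

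We write $L_{\rm mixed}(m_1,\dots,m_n)$ for the supremum of the length over all games with $|A_i|=m_i$, starting from $\Sigma$. We define $L_{\rm pure}(m_1,\dots,m_n)$ in the same way, starting from $A$. The conjecture (Halpern and Pass 2008, Section 3.4.2) says that both are at most $\max_i m_i$.

## 3 The Length of the Deletion Process in Strategic Games

We first prove finite termination for convex strategy sets. We then find the worst case with mixed strategies, and finally turn to pure strategies.

### 3.1 Termination with Convex Strategy Sets

Suppose that a player's strategy set is convex and that his minimum regret is $v>0$. The minimax theorem then supplies a profile of the opponents against which *every* regret-minimizing strategy has regret exactly $v$. So all surviving strategies earn the same payoff against this profile, while his best response to it earns more. The survivors therefore lie in a hyperplane that does not contain the previous set. This is the idea behind the following theorem, which is proved in the appendix.

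**Theorem 3.1.** *Let $\mathcal S$ be a closed product set in a finite strategic game, and suppose that $\mathcal S_i$ is convex. Then there is an integer*
$$
0\le T_i\le\min(\dim\mathcal S_i,\ \operatorname{rank}u_i)
$$
*such that player $i$ deletes in rounds $1,\dots,T_i$ and in no others. The set $\mathcal S_i^{T_i}$ is nonempty, compact and convex, and each of its members has regret $0$ relative to $\mathcal S^{T_i}$. In particular,*
$$
\mathcal{RM}^\infty(\Sigma)=\mathcal{RM}^{k}(\Sigma)\quad\text{for }k=\max_i|A_i|-1 .
$$

The bound for player $i$ does not require the other players' sets to be convex. The theorem also describes the fixed point reached from $\Sigma$: against any surviving profile of his opponents, a player is indifferent among all of his surviving strategies. This fails with pure strategies, as matching pennies shows.

Convexity cannot be dropped. In the full generality of Theorem 2.1, infinitely many rounds may be needed.

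**Example 3.2.** *A closed set that never stabilizes:* Player 2 has three actions and always gets $0$, and $\mathcal S_2=A_2$. Player 1 has four actions, with payoff vectors $(1,0,0)$, $(0,1,0)$, $(0,0,-1)$ and $(0,0,0)$. Put $v_k=2^{-k-1}$. Let $\mathcal S_1$ be the closed set consisting of the fourth action and the mixed strategies
$$
\sigma_k=(v_k,\,0,\,2v_k,\,1-3v_k),\qquad \sigma_k'=(0,\,v_k,\,2v_k,\,1-3v_k)\qquad(k\ge1).
$$
Suppose that the fourth action and the strategies with index at least $k$ remain. The best payoffs against the three actions of player 2 are $v_k$, $v_k$ and $0$. Every remaining strategy has maximum regret exactly $v_k$ over the first two of these actions. Against the third, $\sigma_j$ and $\sigma'_j$ have regret $2v_j$, which exceeds $v_k$ only for $j=k$. Hence round $k$ deletes exactly $\sigma_k$ and $\sigma'_k$, for every $k$. ∎

### 3.2 The Worst Case with Mixed Strategies

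The bound $|A_i|-1$ is easy to attain if the opponents have enough action profiles. The next example borrows from Halpern and Pass the device of giving each round its own scale of payoffs.

**Example 3.3.** *Indifferent opponents:* Suppose that player 1 has $m\ge2$ actions and that $N_1\ge2m-3$. The other players always get $0$, so they never delete. For $x\in\Sigma_1$ and $1\le j\le m-1$, put
$$
\varphi_j(x)=x_1+\cdots+x_j-x_{j+1}.
$$
Against $2m-3$ distinct pure profiles, let player 1's payoffs be $3^{-j}\varphi_j$ for $j\le m-1$ and $-3^{-j}\varphi_j$ for $j\le m-2$. Against any other pure profile his payoff is $0$.

Let $X_j=\{x\in\Sigma_1:\varphi_1(x)=\cdots=\varphi_j(x)=0\}$, so that $X_0=\Sigma_1$. We have $|\varphi_j|\le1$ on $\Sigma_1$, and both extremes are attained on $X_{j-1}$. The value $-1$ is attained by action $j+1$. The value $1$ is attained by the strategy whose first $j$ coordinates are proportional to $1,1,2,4,\dots$ and whose other coordinates vanish.

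Suppose that $X_{j-1}$ remains at the start of round $j\le m-2$. By (1), we need consider only pure profiles. Those with index less than $j$ give regret $0$. The two with index $j$ give $x$ a maximum regret of $3^{-j}(1+|\varphi_j(x)|)$. The rest give regret at most $2\cdot3^{-j-1}<3^{-j}$. So round $j$ leaves exactly $X_j$.

Finally, $\varphi_{m-1}$ is not constant on $X_{m-2}$, so some strategy still has positive regret after $m-2$ rounds. By Theorem 3.1, $T_1=m-1$. ∎

When the opponents have few action profiles, there is an obstruction that counting dimensions alone does not detect. It comes from the fact that probabilities are nonnegative.

**Proposition 3.4.** *Suppose that the process starts from $\Sigma$. If $T_i\ge2$, then $N_i\ge3$. If $T_i\ge3$, then $N_i\ge T_i+2$.*

So for $m\ge4$, a player with $m$ actions can delete for $m-1$ rounds only if his opponents have at least $m+1$ action profiles. A single opponent with $m+1$ actions turns out to be enough.

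**Proposition 3.5.** *For every $m\ge4$ there is an $m\times(m+1)$ game in which the process started from $\Sigma$ has length $m-1$.*

In this game, the first round turns player 1's simplex into a cube and player 2's simplex into half of a cube. Each later round, until the last, cuts both sets by one hyperplane. After a change of coordinates, what is left is a game of the same form in one dimension fewer. The appendix gives the details and proves both propositions.

Combining these results gives the exact worst case.

**Theorem 3.6.**

*(a) If $2\le m\le m'$, then*
$$
L_{\rm mixed}(m,m')=\begin{cases}m-2&\text{if }m=m'\ge4,\\ m-1&\text{otherwise.}\end{cases}
$$

*(b) If $n\ge3$, $m_1=\max_i m_i\ge2$ and $m_2\cdots m_n\ge2m_1-3$, then $L_{\rm mixed}(m_1,\dots,m_n)=m_1-1$. This holds in particular when all players have the same number $m_1\ge2$ of actions.*

*Proof.* Part (b) follows from Theorem 3.1 and Example 3.3.

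For the upper bound in (a), Theorem 3.1 gives $T_1\le m-1$. Since $N_2=m$, Proposition 3.4 gives $T_2\le m-1$ if $m\in\{2,3\}$, and $T_2\le m-2$ if $m\ge4$. If $m=m'\ge4$, it also gives $T_1\le m-2$.

For the lower bound, note that adding a copy of an action does not change the length. Indeed, merging the two copies maps the new mixed profiles onto the old ones and preserves all payoffs. By induction, the set surviving $k$ rounds in the new game is the full preimage of the set surviving $k$ rounds in the old game. Thus $L_{\rm mixed}$ is nondecreasing in each argument.

If $m\in\{2,3\}$, then $m'\ge2m-3$, and Example 3.3 gives $m-1$ rounds. If $4\le m<m'$, Proposition 3.5 and monotonicity give $m-1$ rounds. If $m=m'\ge4$, the cases just treated give $L_{\rm mixed}(m,m)\ge L_{\rm mixed}(m-1,m)\ge m-2$. ∎

The two-player sizes omitted from (a) are trivial. If one player has a single action, the other keeps his best responses to it, and the process ends after at most one round.

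### 3.3 The Worst Case with Pure Strategies

With pure strategies, every round counted in the length removes an action, and every player keeps at least one. So the length is at most $\sum_i(m_i-1)$. Unless one player has more actions to lose than all the others together, by a margin of at least two, this bound is attained.

**Theorem 3.7.** *Let $d_i=m_i-1$, and suppose that $d_i\le1+\sum_{j\ne i}d_j$ for every $i$. Then*
$$
L_{\rm pure}(m_1,\dots,m_n)=\sum_{i=1}^n(m_i-1).
$$
*In particular, if each of $n\ge2$ players has $m$ actions, the worst case is $n(m-1)$ rounds.*

The proof, given in the appendix, realizes any order of deletions in which no player deletes twice in a row. The game in the introduction is the case $n=2$, $m=3$. With $n$ players, the conjectured bound is too small by a factor that approaches $n$ as $m$ grows.

## 4 The Length of the Deletion Process in Bayesian Games

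Halpern and Pass also define regret minimization in Bayesian games. A player first computes his maximum regret separately for each type profile, and then minimizes the expectation of these maxima given his own type. They write out the definition for pure strategies; we use the same formulas with mixed actions in place of actions.

Theorem 3.1 does not carry over. An average of regrets can be constant and positive on a set of full dimension, so a round of deletion need not lower the dimension.

**Example 4.1.** *Middle thirds:* Player 1 has one type and two actions. Player 2 has two equally likely types and two actions, and always gets $0$. Player 1's first action always pays $0$. His second action pays $1$ or $-2$ against the two actions of the first type, and $2$ or $-1$ against the two actions of the second type.

Identify a strategy of player 1 with the probability $x$ of his second action, and suppose that an interval $[a,b]$ with $a<b$ remains. The expected regret of $x=a+\lambda(b-a)$ is
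$$
\frac{b-a}{2}\Big(\max(1-\lambda,\,2\lambda)+\max(2-2\lambda,\,\lambda)\Big)=\frac{b-a}{2}\max(3-3\lambda,\ 2,\ 3\lambda).
$$
This is minimized exactly when $1/3\le\lambda\le2/3$. So each round keeps the middle third of the interval. Starting from $[0,1]$, only $x=1/2$ survives all rounds, but the process never ends. ∎

## 5 Related Work

The closest work is that of Halpern and Pass (2008, 2012), to whom the solution concept, Theorem 2.1 and the conjecture are due. Their slow example for pure strategies has $m$ actions per player and takes $m-1$ rounds. Their slow example for mixed strategies has $2k$ actions per player and takes $k$ rounds. They cite the latter as evidence that $\max_i|A_i|$ rounds can be needed, but it reaches only half that number. By Theorem 3.1, no game has $\max_i|A_i|$ rounds of deletion with mixed strategies.

Filiot, Le Gall and Raskin (2010) give algorithms for iterated regret minimization in games played on trees and on certain weighted graphs. Their concern is computation when the payoff matrix is given implicitly. Renou and Schlag (2010) use minimax regret to define an equilibrium notion, which does not involve iteration.

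The technique of using a dual solution to find a constraint that is tight on the whole optimal set is not new. It is familiar from Dresher's (1961) procedure for matrix games and from the sequence of linear programs that defines the nucleolus (Maschler, Peleg and Shapley 1979). Potters and Tijs (1992) relate the two. Our proof of Theorem 3.1 uses this technique. Those procedures make progress by removing constraints that have become constant. In regret minimization, progress comes instead from recomputing the best response against which regret is measured, and the opponents' sets change at the same time.

For iterated strict dominance in compact and continuous games, Echenique and Friedenberg (2026) show that if the pure procedure ends at round $M$, then the mixed procedure ends at round $M$ or $M+1$. Regret minimization behaves differently: the games of Theorem 3.7 with $m$ actions per player take $n(m-1)$ rounds with pure strategies and at most $m-1$ with mixed strategies. Long chains in which players take turns deleting are also well known for dominance; see, for example, Wu, Xu and Yao (2021). To obtain such a chain with regret, we must in addition keep all the actions of every waiting player exactly tied.

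## 6 Discussion

In the epistemic account of iterated regret minimization given by Halpern and Pass, each round corresponds to one more level of a lexicographic belief. Our results say how many of these levels can matter. In a finite strategic game with mixed strategies, the number is finite, and for each player it is less than the number of his own actions. With pure strategies, the number can grow in proportion to the number of players.

Several questions remain.

- We have not determined $L_{\rm mixed}$ for three or more players when $m_2\cdots m_n<2m_1-3$. Theorem 3.1 and Proposition 3.4 still give upper bounds there.
- We have not determined $L_{\rm pure}$ when the condition of Theorem 3.7 fails. Some condition is needed, since an $m\times1$ game takes at most one round.
- All of our slow games rely on exact ties. It would be useful to know how long the process lasts if players keep every strategy whose regret is close to the minimum.
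- A bound on the number of rounds does not by itself give an efficient algorithm, since the surviving sets can have exponentially many extreme points, as the cubes of Proposition 3.5 do. We leave open the complexity of finding a surviving mixed strategy.

## Appendix A: Proofs

This appendix contains the proofs omitted from Section 3. Each result is restated before it is proved.

### A.1 Upper bounds

We use the minimax theorem in the following form (see Sion 1958): if $P$ and $F$ are nonempty compact convex subsets of a Euclidean space, then $\min_{\sigma\in P}\max_{f\in F}\sigma\cdot f=\max_{f\in F}\min_{\sigma\in P}\sigma\cdot f$.

**Lemma A.1.** *Let $\mathcal S$ be a closed product set with $\mathcal S_i$ convex, and let $v$ be the minimum of $\mathit{regret}_i^{\mathcal S}$ on $\mathcal S_i$.*

*(a) If $v>0$, there are profiles $\tau_1,\dots,\tau_r\in\mathcal S_{-i}$ and positive weights $\lambda_1,\dots,\lambda_r$ with sum $1$ such that*
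$$
\sum_{j=1}^r\lambda_j\,\mathit{regret}_i^{\mathcal S_i}(\sigma\mid\tau_j)\ge v\qquad\text{for all }\sigma\in\mathcal S_i. \tag{2}
$$
*If $\mathcal S_{-i}=\Sigma_{-i}$, the profiles can be taken to be pure. For any such family, each function $U_i(\cdot,\tau_j)$ is constant on $\mathcal{RM}_i(\mathcal S)$ and is not constant on $\mathcal S_i$.*

*(b) If $v=0$, then $U_i(\cdot,\tau)$ is constant on $\mathcal{RM}_i(\mathcal S)$ for every $\tau\in\mathcal S_{-i}$. If in addition $\mathcal{RM}_i(\mathcal S)\ne\mathcal S_i$, then one of these functions is not constant on $\mathcal S_i$.*

*Proof.* (a) For $\tau\in\mathcal S_{-i}$, define $f_\tau\in\mathbb R^{A_i}$ by
$$
f_\tau(a)=\max_{\sigma'\in\mathcal S_i}U_i(\sigma',\tau)-U_i(a,\tau).
$$
Then $\mathit{regret}_i^{\mathcal S_i}(\sigma\mid\tau)=\sigma\cdot f_\tau$. The vectors $f_\tau$ form a compact set, so their convex hull $F$ is compact, and $v=\min_{\sigma\in\mathcal S_i}\max_{f\in F}\sigma\cdot f$. By the minimax theorem, some $f\in F$ satisfies $\sigma\cdot f\ge v$ for all $\sigma\in\mathcal S_i$. Writing $f$ as a convex combination of vectors $f_\tau$ gives (2). If $\mathcal S_{-i}=\Sigma_{-i}$, inequality (1) lets us replace each $\tau_j$ by the pure profiles $b$ in its support, with weights $\lambda_j\tau_j(b)$.

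Now take any such family, and let $\sigma\in\mathcal{RM}_i(\mathcal S)$. Each regret in (2) is at most $v$ and each weight is positive, so each regret equals $v$. Hence
$$
U_i(\sigma,\tau_j)=\max_{\sigma'\in\mathcal S_i}U_i(\sigma',\tau_j)-v .
$$
The right side does not depend on $\sigma$, and it is strictly less than the maximum of $U_i(\cdot,\tau_j)$ on $\mathcal S_i$.

(b) Every strategy with regret $0$ maximizes $U_i(\cdot,\tau)$ on $\mathcal S_i$ for every $\tau\in\mathcal S_{-i}$. A deleted strategy fails to do so for some $\tau$. ∎

**Theorem 3.1.** *Let $\mathcal S$ be a closed product set with $\mathcal S_i$ convex. Then player $i$ deletes exactly in rounds $1,\dots,T_i$, for some $T_i\le\min(\dim\mathcal S_i,\operatorname{rank}u_i)$. The set $\mathcal S_i^{T_i}$ is nonempty, compact and convex, and each of its members has regret $0$ relative to $\mathcal S^{T_i}$. In particular, $\mathcal{RM}^\infty(\Sigma)=\mathcal{RM}^k(\Sigma)$ for $k=\max_i|A_i|-1$.*

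*Proof.* Regret is a maximum of affine functions of $\sigma$, so it is convex. By induction, every $\mathcal S_i^k$ is nonempty, compact and convex. Let $v_k$ be player $i$'s minimum regret in round $k$, that is, relative to $\mathcal S^{k-1}$.

If $v_k>0$, then he deletes in round $k$, by Lemma A.1(a). If $v_k=0$, then by Lemma A.1(b) he is indifferent among the members of $\mathcal S_i^k$ against every profile in $\mathcal S_{-i}^{k-1}$. The opponents' sets only shrink, so all his regrets are $0$ in later rounds, and he never deletes again. It follows that the rounds in which he deletes form an initial segment of the positive integers, and that $v_k>0$ whenever he deletes in round $k+1$.

Define linear subspaces $K_0\subseteq K_1\subseteq\cdots$ of $\mathbb R^{A_{-i}}$ by
$$
K_k=\{z: U_i(\cdot,z)\text{ is constant on }\mathcal S_i^k\}.
$$
If he deletes in round $k$, Lemma A.1 gives a profile $\tau\in K_k\setminus K_{k-1}$. Then $\mathcal S_i^k$ lies in a hyperplane that does not contain $\mathcal S_i^{k-1}$, so
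$$
\dim\mathcal S_i^k<\dim\mathcal S_i^{k-1}\qquad\text{and}\qquad\dim K_k>\dim K_{k-1}. \tag{3}
$$
The first inequality shows that the number $T_i$ of such rounds is at most $\dim\mathcal S_i$. Since $K_0$ contains the kernel of the matrix $u_i$, we have $\dim K_0\ge N_i-\operatorname{rank}u_i$. So the second inequality gives $T_i\le\operatorname{rank}u_i$.

He does not delete in round $T_i+1$. Hence $v_{T_i+1}=0$, and every member of $\mathcal S_i^{T_i}$ attains this minimum. The last assertion follows because $\dim\Sigma_i=|A_i|-1$. ∎

**Proposition 3.4.** *Suppose that the process starts from $\Sigma$. If $T_i\ge2$, then $N_i\ge3$. If $T_i\ge3$, then $N_i\ge T_i+2$.*

*Proof.* We keep the notation of the previous proof. If $T_i\ge2$, then $v_1>0$, so in round 1 there is a family of pure profiles satisfying (2). It contains two distinct profiles $b$ and $b'$, since a best response to a single profile has regret $0$ against it. Thus $K_1$ contains the unit vectors $e_b$ and $e_{b'}$. By (3), $N_i\ge\dim K_2\ge3$.

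Now let $T_i\ge3$, so that $v_2>0$ as well. We claim that $\dim K_2\ge4$. If not, then $\dim K_2=3$ and $K_1=\operatorname{span}(e_b,e_{b'})$. Take profiles $\tau_1,\dots,\tau_r$ satisfying (2) in round 2. They all lie in $K_2\setminus K_1$. Since $K_2/K_1$ has dimension one, there are numbers $c_j\ne0$ with
$$
\tau_j-c_j\tau_1\in K_1 .
$$
On $\mathcal S_i^1$, the function $U_i(\cdot,\tau_j)$ therefore differs from $c_jU_i(\cdot,\tau_1)$ by a constant.

If every $c_j$ were positive, a best response to $\tau_1$ in $\mathcal S_i^1$ would have regret $0$ against every $\tau_j$, contrary to (2). So some $c_j$ is negative, and $\tau_j+|c_j|\tau_1$ lies in $\operatorname{span}(e_b,e_{b'})$. Both $\tau_j$ and $\tau_1$ are nonnegative vectors, so $\tau_1$ is supported on $\{b,b'\}$. But then $\tau_1\in K_1$, a contradiction.

This proves the claim. By (3), $N_i\ge\dim K_{T_i}\ge4+(T_i-2)=T_i+2$. ∎

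### A.2 The two-player construction

We need two lemmas about two-player games. In both, a player's own strategy is written first. The first lemma lets us prescribe the outcome of round 1 without changing the payoffs of the strategies that survive it.

**Lemma A.2.** *Let $\bar U$ be a bilinear payoff function for player $i$, and suppose that $\bar U(\cdot,p)=\bar U(\cdot,q)=0$ for two distinct actions $p,q$ of the opponent. Let $C$ be a nonempty proper subset of $A_i$, let $0<c<1$, and let $\ell_b$ be a real number for each action $b\ne p,q$ of the opponent. Suppose that*
$$
P=\{\sigma\in\Sigma_i:\ \sigma(C)=c,\ \ \bar U(\sigma,b)\ge\ell_b\text{ for all }b\ne p,q\}
$$
*is nonempty. Then there is a payoff function $u_i$ such that $\mathcal{RM}_i(\Sigma)=P$ and $U_i=\bar U$ on $P\times\Sigma_{-i}$.*

*Proof.* We take $u_i(a,b)=\bar U(a,b)+\theta_b(\mathbf 1_C(a)-c)$ for suitable numbers $\theta_b$. The added term has expectation $0$ when $\sigma(C)=c$, which gives the second assertion.

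For $b\ne p,q$, the function
$$
h_b(\theta)=\max_{a\in A_i}\big(\bar U(a,b)+\theta(\mathbf 1_C(a)-c)\big)
$$
is continuous and tends to infinity as $\theta\to\infty$. Choose $v>0$ with $\ell_b+v\ge h_b(0)$ for all these $b$, and then choose $\theta_b$ with $h_b(\theta_b)=\ell_b+v$. Finally, put $\theta_p=v/(1-c)$ and $\theta_q=-v/c$.

The best payoff against each of $p$ and $q$ is $v$. So the regrets of $\sigma$ against them are
$$
v-\frac{v}{1-c}\,(\sigma(C)-c)\qquad\text{and}\qquad v+\frac vc\,(\sigma(C)-c).
$$
The larger of these is at least $v$, with equality exactly when $\sigma(C)=c$. In that case the regret against $b\ne p,q$ is $\ell_b+v-\bar U(\sigma,b)$, which is at most $v$ exactly when $\bar U(\sigma,b)\ge\ell_b$. By (1), the members of $P$ have regret $v$, and all other strategies have more. ∎

The second lemma computes one of the later rounds.

**Lemma A.3.** *Let $\mathcal S$ be a closed product set on which*
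$$
U_i(\sigma,\tau)=g(\tau)+\sum_{j=1}^rw_j\,\alpha_j(\sigma)\big(\beta_0(\tau)-\beta_j(\tau)\big),
$$
*where $r\ge1$, the weights $w_j$ are positive, and all the functions $\alpha_j$ and $\beta_j$ take values in $[-1,1]$. Suppose that $\alpha=(\alpha_1,\dots,\alpha_r)$ attains the values $0$ and $\pm(1,\dots,1)$ on $\mathcal S_i$, and that $\beta=(\beta_0,\dots,\beta_r)$ attains both values $\pm(1,-1,\dots,-1)$ on $\mathcal S_{-i}$. Then*
$$
\mathcal{RM}_i(\mathcal S)=\Big\{\sigma\in\mathcal S_i:\sum_{j=1}^rw_j\alpha_j(\sigma)=0\Big\}.
$$

*Proof.* Put $W=\sum_jw_j$ and $\psi(\sigma)=\sum_jw_j\alpha_j(\sigma)$. The maximum and minimum of $\psi$ on $\mathcal S_i$ are $W$ and $-W$. When $\beta(\tau)=\pm(1,-1,\dots,-1)$, the payoff is $g(\tau)\pm2\psi(\sigma)$, so the regret is $2W\mp2\psi(\sigma)$. Hence
$$
\mathit{regret}_i^{\mathcal S}(\sigma)\ge2W+2|\psi(\sigma)|.
$$

Suppose that $\psi(\sigma)=0$. Then replacing $\beta_0$ by $-\beta_0$ in the formula for $U_i(\sigma,\tau)$ does not change its value. So for all $\sigma'\in\mathcal S_i$ and $\tau\in\mathcal S_{-i}$,
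$$
U_i(\sigma',\tau)-U_i(\sigma,\tau)\le\sum_jw_j\big(|\beta_0-\beta_j|+|\beta_0+\beta_j|\big)=\sum_j2w_j\max(|\beta_0|,|\beta_j|)\le2W .
$$
Thus the strategies with $\psi=0$, of which there is at least one, have regret $2W$, and all others have more. ∎

**Proposition 3.5.** *For every $m\ge4$ there is an $m\times(m+1)$ game in which the process started from $\Sigma$ has length $m-1$.*

*Proof.* Put $d=m-2\ge2$ and $\varepsilon=1/(2d)$. The action sets are
$$
A_1=\{1,\dots,d,p,q\},\qquad A_2=\{0,1,\dots,d,p,q\}.
$$
We write $x$ and $y$ for mixed strategies of players 1 and 2. Put $\eta_{d-1}=y_{d-1}+y_d$, and $\eta_j=y_j$ for every other $j\in\{0,\dots,d\}$. Define
$$
\bar U_1=\sum_{j=1}^d2^{-j}x_j(\eta_0-\eta_j),\qquad
\bar U_2=\sum_{j=0}^{d-2}2^{-j}y_j(x_1-x_{j+2}).
$$
Each of these vanishes when the opponent plays $p$ or $q$.

*The first round.* We obtain the payoffs of the game by applying Lemma A.2 to each player, with $c=2\varepsilon$.

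For player 1, take $C=\{d,p\}$. Against action $j\in\{1,\dots,d-1\}$ we have $\bar U_1=-2^{-j}x_j$, and we take $\ell_j=-2^{-j}\cdot2\varepsilon$. We also take $\ell_0=\ell_d=-1$, which imposes no constraint.

For player 2, take $C=\{d-1,d,p\}$. Against action $j+2$, for $0\le j\le d-2$, we have $\bar U_2=-2^{-j}y_j$, and we take $\ell_{j+2}=-2^{-j}\cdot2\varepsilon$. We also take $\ell_1=-1$, which imposes no constraint.

The two sets called $P$ in the lemma are then
$$
\begin{aligned}
X^0&=\{x\in\Sigma_1:\ x_d+x_p=2\varepsilon,\ \ x_j\le2\varepsilon\text{ for }1\le j\le d-1\},\\
Y^0&=\{y\in\Sigma_2:\ y_{d-1}+y_d+y_p=2\varepsilon,\ \ y_j\le2\varepsilon\text{ for }0\le j\le d-2\}.
\end{aligned}
$$
Introduce coordinates $s_j=x_j/\varepsilon-1$ for $1\le j\le d$ and $t_j=\eta_j/\varepsilon-1$ for $0\le j\le d$. Since $2d\varepsilon=1$, the displayed constraints always leave nonnegative probability for $q$. So these coordinates identify $X^0$ with the cube $[-1,1]^d$, and $Y^0$ with $\{t\in[-1,1]^{d+1}:t_d\le t_{d-1}\}$. In particular both sets are nonempty, and Lemma A.2 gives a game with $\mathcal{RM}(\Sigma)=X^0\times Y^0$.

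On $X^0\times Y^0$ the payoffs are $\bar U_1$ and $\bar U_2$. Dividing a payoff by $\varepsilon^2$ and dropping terms that depend only on the opponent's strategy does not affect regret minimization. So from round 2 on we may take the payoffs to be
$$
V_1=\sum_{j=1}^d2^{-j}s_j(t_0-t_j),\qquad V_2=\sum_{j=0}^{d-2}2^{-j}t_j(s_1-s_{j+2}).
$$

*The middle rounds.* For $1\le k\le d-1$, define
$$
\begin{aligned}
X^k&=\Big\{s\in X^0:\ \sum_{j=h}^d2^{-j}s_j=0\text{ for }1\le h\le k\Big\},\\
Y^k&=\Big\{t\in Y^0:\ \sum_{j=h}^{d-2}2^{-j}t_j=0\text{ for }0\le h\le k-1\Big\}.
\end{aligned}
$$
Subtracting consecutive equations shows that these conditions are equivalent to
$$
s_j=0\ \ (j<k),\qquad s_k=-\sum_{j=k+1}^d2^{k-j}s_j,
$$
$$
t_j=0\ \ (j<k-1),\qquad t_{k-1}=-\sum_{j=k}^{d-2}2^{k-1-j}t_j .
$$
In each sum the coefficients add up to less than $1$, so the bounds $|s_k|\le1$ and $|t_{k-1}|\le1$ hold automatically. Thus, for $0\le k\le d-1$:

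- on $X^k$, the vector $(s_{k+1},\dots,s_d)$ ranges over all of $[-1,1]^{d-k}$;
- on $Y^k$, the vector $(t_k,\dots,t_d)$ ranges over all points of $[-1,1]^{d-k+1}$ with $t_d\le t_{d-1}$.

Moreover, on $X^k\times Y^k$ we have
$$
V_1=\sum_{j=k+1}^d2^{-j}s_j(t_k-t_j),\qquad V_2=\sum_{j=k}^{d-2}2^{-j}t_j(s_{k+1}-s_{j+2}). \tag{4}
$$
For $k=0$ this is the definition. For $k\ge1$, the equation $\sum_{j=1}^d2^{-j}s_j=0$ lets us replace $t_0$ by $t_k$ in $V_1$, after which the terms with $j\le k$ vanish. Likewise, $\sum_{j=0}^{d-2}2^{-j}t_j=0$ lets us replace $s_1$ by $s_{k+1}$ in $V_2$, after which the terms with $j\le k-1$ vanish.

Now let $0\le k\le d-2$. By (4), Lemma A.3 applies to player 1 on $X^k\times Y^k$, with $\alpha=(s_{k+1},\dots,s_d)$ and $\beta=(t_k,\dots,t_d)$. The two required values of $\beta$ are attained because they have $t_{d-1}=t_d$; this is where we use $k\le d-2$. The lemma also applies to player 2, with $\alpha=(t_k,\dots,t_{d-2})$ and $\beta=(s_{k+1},\dots,s_d)$. It imposes the equations
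$$
\sum_{j=k+1}^d2^{-j}s_j=0\qquad\text{and}\qquad\sum_{j=k}^{d-2}2^{-j}t_j=0 .
$$
Hence $\mathcal{RM}(X^k\times Y^k)=X^{k+1}\times Y^{k+1}$. By induction, $\mathcal{RM}^d(\Sigma)=X^{d-1}\times Y^{d-1}$.

*The last round.* On $X^{d-1}\times Y^{d-1}$, equation (4) gives $V_1=2^{-d}s_d(t_{d-1}-t_d)$. Here $s_d$ ranges over $[-1,1]$ and $t_{d-1}-t_d$ ranges over $[0,2]$. Only the strategy with $s_d=1$ has regret $0$, so player 1 deletes in round $d+1=m-1$.

There are no further deletions, since $T_1\le m-1$ by Theorem 3.1 and $T_2\le m-2$ by Proposition 3.4. ∎

### A.3 Pure strategies

**Theorem 3.7.** *Let $d_i=m_i-1$, and suppose that $d_i\le1+\sum_{j\ne i}d_j$ for every $i$. Then $L_{\rm pure}(m_1,\dots,m_n)=\sum_i d_i$.*

*Proof.* Put $D=\sum_id_i$. The upper bound was noted in Section 3.3. For the lower bound we may assume that $D\ge1$.

*The schedule.* We first find a sequence $i_1,\dots,i_D$ in which each player $i$ occurs $d_i$ times and consecutive entries differ. Suppose that $d_1$ is largest. Open $d_1$ lists, each beginning with player 1. Deal the occurrences of the other players to these lists cyclically, one player after another. No list contains a player twice, because $d_j\le d_1$. Every list except possibly the last receives a further entry, because $\sum_{j\ne1}d_j\ge d_1-1$. Concatenating the lists gives the required sequence.

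Let $r(i,k)$ be the position of the $k$th occurrence of $i$, for $1\le k\le d_i$. Take $A_i=\{1,\dots,m_i\}$. We construct a game in which round $r(i,k)$ deletes action $k$ of player $i$ and nothing else.

*The payoffs.* Let $b_i^*\in A_{-i}$ be the profile in which every opponent $h$ plays $m_h$. If $r(i,k)>1$, then $r(i,k)-1=r(j,l)$ for a unique pair $(j,l)$, and $j\ne i$. In this case let $b_{i,k}$ be obtained from $b_i^*$ by changing player $j$'s action to $l$. Since $l<m_j$, the profiles $b_i^*$ and $b_{i,k}$ are all distinct for a fixed $i$. Define
$$
u_i(a,b_i^*)=-(m_i-a),\qquad
u_i(a,b_{i,k})=\begin{cases}-(m_i-k)&\text{if }a>k,\\0&\text{if }a\le k,\end{cases}
$$
and let $u_i$ be $0$ against every other profile.

*The rounds.* Let $1\le r\le D$, and suppose that the rounds before $r$ have gone as planned. Fix a player $i$. His remaining actions are $\{k_0,\dots,m_i\}$, where $k_0-1$ is the number of his occurrences before position $r$. Put
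$$
k_1=\begin{cases}k_0+1&\text{if }i=i_r,\\k_0&\text{otherwise.}\end{cases}
$$

The profile $b_i^*$ is still available. The profile $b_{i,k}$ is scheduled to disappear in round $r(i,k)-1$, so it is available at the start of round $r$ exactly when $r(i,k)>r$. Thus the available profiles of this kind are precisely those with $k_1\le k\le d_i$.

Let $a$ be a remaining action of player $i$. Its regret against $b_i^*$ is $m_i-a$, since action $m_i$ remains. Against an available $b_{i,k}$, the best remaining payoff is $0$, attained by action $k_0$. So the regret of $a$ there is $m_i-k$ if $a>k$, and $0$ otherwise. All other profiles give regret $0$. The maximum regret of $a$ is therefore
$$
m_i-\min(a,k_1).
$$

If $i\ne i_r$, this equals $m_i-k_0$ for every remaining action, and player $i$ deletes nothing. If $i=i_r$, it equals $m_i-k_0$ for $a=k_0$ and $m_i-k_0-1$ for every other remaining action. There is at least one other remaining action, since $k_0\le d_i$. So exactly action $k_0$ is deleted, and round $r$ goes as planned. By induction, the process has length $D$. ∎
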